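# Risk-Sensitive RL for Serving Every Pass@k Budget: A Cube-Root Law and How to Beat It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model is trained once and then sampled with many different budgets $k$. Jiang et al. (2025) observed that their risk-sensitive algorithm RS-GRPO balances pass@1 against pass@k better than direct pass@k training, and that varying its risk parameter $\beta$ did not help. We ask whether any other advantage rule can balance the budgets better. For binary rewards and policy classes closed under mixing, we measure a trained policy by the largest factor by which it misses the best achievable pass@k, over all $k\le K$. Every rule that weights a prompt by a fixed function of its accuracy loses at least $(K/4)^{1/3}$ in the worst case. The risk-sensitive objective with $\beta=\frac23\log(2K)$ loses at most $(K/4)^{1/3}+\frac32$, whereas every pass@n objective loses $\Omega(\sqrt{K/\log K})$. Neither tuning $\beta$ in hindsight nor annealing it to a limit removes the cube root. Alternating among $m$ values does, and the optimal loss is then $\Theta_m(K^{1/(3m)})$. With growing $m$, a self-normalized schedule attains $(1+o(1))\log K/\log\log K$. No training method can improve this guarantee, even in the leading constant.

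## 1 Introduction

Reinforcement learning with verifiable rewards can raise pass@1 while lowering pass@k at large $k$ (Yue et al., 2025). Training directly for pass@k can have the opposite effect (Barakat et al., 2026). Jiang et al. (2025) proposed a compromise, the exponential-utility objective

$$
\mathcal J_{\rm RS}(\pi)=\mathbb E_x\Big[\tfrac1\beta\log\mathbb E_{y\sim\pi(\cdot|x)}e^{\beta r(x,y)}\Big],
$$

and its group-sampled version RS-GRPO. They report a better trade-off than pass@k training and attribute it to a denser advantage signal. They also tried decaying $\beta$, switching it off, and adapting it to prompt difficulty. None of these improved pass@1 over a constant, and they left the design of a dynamic $\beta$ open.

These findings raise a question: **is exponential utility the best way to serve all sampling budgets with one policy?** To make it precise, we compare one trained policy with $K$ specialists, the $k$-th of which is optimal for pass@k in the same policy class. The **simultaneous ratio** is the largest factor by which the trained policy loses to a specialist at that specialist's budget.

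Among fixed weighting rules the answer is yes, up to an additive $3/2$ in the worst-case ratio. Among adaptive methods it is no, but the optimum is still reached by RS-GRPO if $\beta$ keeps alternating in the right way. **The contributions are the following.**

- We define *Balanced RS-GRPO*, which draws $\beta$ at each step from several levels and favors the levels whose budgets are currently served worst. (Section 4.)
- We prove a trade-off law between pass@1 and pass@K for every fixed rule, and show that exponential utility meets it with the sharp constant. (Section 5.)
- We determine what a dynamic $\beta$ can achieve, as a function of the number of levels and of the group size. (Section 6.)

## 2 Related Work

**Pass@k Optimization.** Tang et al. (2025) and Walder and Karkhanis (2025) give policy gradients for pass@k. Davis and Recht (2025) show that, with binary rewards, group advantage rules ascend a transform of each prompt's accuracy. Barakat et al. (2026) characterize when shared parameters make a pass@k step lower pass@1. Decugis et al. (2026) ask which advantages lift pass@k at every $k$, and study how training moves the log-odds of success. Sun et al. (2026) argue that no utility is preferable without a design criterion, and advocate weights that depend on the whole accuracy distribution. We supply a criterion and prove a polynomial-versus-logarithmic separation between fixed and distribution-dependent weights. To our knowledge, no earlier work determines approximation ratios of these rules across budgets.

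**Risk-Sensitive RL.** The exponential criterion goes back to Howard and Matheson (1972). Hernandez et al. (2026) derive the exact finite-group weight of the softmax advantage, which equals that of RS-GRPO up to scale. They identify its $\beta\to\infty$ limit with MaxRL (Tajwar et al., 2026). The formula in Lemma 1 is another form of theirs. Yu et al. (2026) report empirical gains from a scheduled risk coefficient in diffusion language models.

**Simultaneous Approximation.** Kumar and Kleinberg (2006) and Goel and Meyerson (2006) study allocations that approximate many fairness objectives at once. Logarithmic guarantees, and constructions with geometrically spaced scales, come from that literature. Theorem 6 adds the sharp rate and constant for pass@k, and shows that RS-GRPO updates attain them. Our pass@1 formula is an analogue of the square-root price of proportional fairness (Bertsimas et al., 2011), and our normalization applies proportional fairness (Kelly, 1997) across budgets. Our upper bounds use pointwise inequalities in the style of local smoothness (Roughgarden and Schoppmann, 2015). The iteration bound adapts the analysis of Hedge (Freund and Schapire, 1997).

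**Table 1: Worst-case simultaneous ratio over budgets $1,\dots,K$, for large groups.**

| Method | Ratio |
|---|---|
| Mean reward | $K$ |
| Pass@n objective, any $n$ | $\ge\sqrt{K/(e(1+\log K))}$ |
| Any fixed rule | $\ge (K/4)^{1/3}$ |
| Risk-sensitive objective, $\beta=\frac23\log(2K)$ | $\le (K/4)^{1/3}+\frac32$ |
| Best use of $m$ risk levels, $m$ fixed | $\Theta_m(K^{1/(3m)})$ |
| Balanced RS-GRPO, growing $m$ | $\le(1+o(1))\log K/\log\log K$ |
| Any method | $\ge(1-o(1))\log K/\log\log K$ |

## 3 Background

An *instance* consists of a prompt distribution and a finite set $\mathcal A$ of strategies. A strategy is any way of answering prompts, such as a checkpoint or a reasoning style. Strategy $a$ solves prompt $x$ with probability $P_a(x)$, and we assume $\mathbb E[P_a]>0$. Expectations are over prompts unless stated otherwise, and logarithms are natural.

A policy $\pi$ is a distribution on $\mathcal A$, sampled afresh for each response. Its accuracy on $x$ is $p_\pi(x)=\sum_a\pi(a)P_a(x)$. With softmax logits, this is the bandit of Jiang et al. with parameters shared across prompts. Sharing creates the trade-off, since a policy that maximized every prompt's accuracy would maximize every pass@k.

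**Pass@k.** Put $g_k(p)=1-(1-p)^k$ and $V_k(\pi)=\mathbb E[g_k(p_\pi)]$. The ratio at budget $k$ and the simultaneous ratio are

$$
\Gamma_k(\pi)=\frac{\max_\sigma V_k(\sigma)}{V_k(\pi)},\qquad \Gamma_{\le K}(\pi)=\max_{1\le k\le K}\Gamma_k(\pi).
$$

The probability of exactly one success gives $g_k(p)\ge kp(1-p)^{k-1}$, so $(1-p)g_k\ge kp(1-g_k)$. Together with the union bound, this yields

$$
kp\,(1-g_k(p))\le g_k(p),\qquad \frac{kp}{1+(k-1)p}\le g_k(p)\le\min\{1,kp\}.\tag{1}
$$

**Rules and equilibria.** A *fixed rule* is a function $w:[0,1]\to[0,\infty)$. It specifies the expected update $\mathbb E[w(p_\pi)\nabla p_\pi]$. We do not assume that $w$ is monotone or continuous. The *score* of strategy $a$ at $\pi$ is $\mathbb E[w(p_\pi)P_a]$. We call $\pi$ an *equilibrium* if no strategy scores above the policy's average:

$$
\mathbb E[w(p_\pi)(p_\sigma-p_\pi)]\le0\quad\text{for all policies }\sigma.\tag{2}
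$$

All strategies used by an equilibrium then have the same, maximal, score.

Equilibria model the end of training in two senses. First, if $w$ is continuous and nonincreasing, they are exactly the global maximizers of the concave objective $\mathbb E\int_0^{p_\pi}w$. Second, consider natural policy gradient from a full-support policy:

$$
\pi_{t+1}(a)\propto\pi_t(a)\exp\big(\eta_t\,\mathbb E[w_t(p_{\pi_t})P_a]\big),\qquad \eta_t>0.\tag{3}
$$

Suppose that $\sum_t\eta_t=\infty$, that $w_t$ converges uniformly to a continuous $w$, and that $\pi_t\to\pi$. Then $\pi$ is an equilibrium of $w$. Otherwise some $a$ would have a larger limiting score than some $a'$ with $\pi(a')>0$, and $\pi_t(a)/\pi_t(a')$ would diverge.

Let $R_k(w)$ be the supremum of $\Gamma_k(\pi)$ over all instances and all equilibria $\pi$ of $w$. Put $R_{\le K}(w)=\max_{k\le K}R_k(w)$.

## 4 Risk-Sensitive RL Across Budgets

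**Desiderata.** To protect pass@1, a rule must keep enough weight on prompts that are already partly solved. To protect pass@K, it must give far more weight to prompts that are almost never solved. We first describe how $\beta$ sets this balance.

### 4.1 The Prompt Weight of RS-GRPO

RS-GRPO samples $N$ responses to a prompt and uses the update $\frac1N\sum_i\hat A_i\nabla\log\pi(y_i|x)$, where

$$
\hat A_i=\frac1\beta\left(\frac{e^{\beta r_i}}{\frac1N\sum_je^{\beta r_j}}-1\right).
$$

We write $N=\infty$ for the exact gradient of $\mathcal J_{\rm RS}$. Proofs are deferred to Appendix C.

**Lemma 1.** *Let $\beta>0$, $\lambda=e^\beta-1$ and $3\le N\le\infty$. The expected update on a prompt of accuracy $p$ is $c\,w_{\beta,N}(p)\nabla p$, where:*

- *For $N=\infty$, $\ w_{\beta,\infty}(p)=1/(1+\lambda p)$ and $c=\lambda/\beta$. Set $\Lambda=\lambda$.*
- *For $N<\infty$, $\ w_{\beta,N}(p)=\mathbb E_{Z\sim{\rm Bin}(N-2,p)}[1/(1+\kappa Z)]$ and $c=(N-1)\kappa/\beta$, with $\kappa=\lambda/(N+\lambda)$. Set $\Lambda=(N-2)\kappa$.*

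*In both cases $w_{\beta,N}$ is continuous and nonincreasing, and*

$$
\frac1{1+\Lambda p}\le w_{\beta,N}(p)\le\min\Big\{1,\frac1{\Lambda p}\Big\}.\tag{4}
$$

We call $\Lambda$ the *effective budget*. As $\beta$ ranges over $(0,\infty)$, it takes every value in $(0,N-2)$. For $\beta=0$ we set $w_{0,N}=1$ and $\Lambda=0$. The equilibria of $w_{\beta,\infty}$ are exactly the maximizers of $\mathcal J_{\rm RS}$.

### 4.2 Balanced RS-GRPO

Choose levels $\beta_1,\dots,\beta_m>0$, with weights $w_j$, constants $c_j$ and effective budgets $\Lambda_j$ as in Lemma 1. Choose shares $\alpha_j>0$ summing to one. Balanced RS-GRPO uses the policy-dependent weight

$$
W_\pi=\sum_{j=1}^m\frac{\alpha_j}{H_j(\pi)}\,w_j,\qquad H_j(\pi)=\mathbb E[p_\pi w_j(p_\pi)].\tag{5}
$$

Its equilibria are the policies satisfying (2) with $w=W_\pi$. For integer $\Lambda_j$, (1) and (4) show that $\Lambda_jH_j$ is within a factor two of the current pass@$\Lambda_j$. A level therefore gains weight when performance at its budget falls.

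**Practical Implementation.** At each step, draw $j$ with probability proportional to $\alpha_j/(c_jH_j)$ and take an ordinary RS-GRPO step with $\beta_j$. The expected update is a positive multiple of $\mathbb E[W_\pi(p_\pi)\nabla p_\pi]$. Each group also gives the unbiased estimate $r_1/(1+\kappa_j\sum_{i=2}^{N-1}r_i)$ of $H_j$.

## 5 Why Exponential Utility Is an Optimal Fixed Rule

Our first result limits every fixed rule.

**Theorem 2.** *For every fixed rule $w$ and every $K\ge1$,*

$$
2R_1(w)\,\big(2R_1(w)-1\big)\,R_K(w)\ge K.
$$

*In particular, $R_{\le K}(w)\ge(K/4)^{1/3}$.*

The proof needs only two prompts and two strategies. The next theorem shows that the risk-sensitive objective meets the bound.

**Theorem 3.** *Let $\beta>0$.*

*(a) For $w=w_{\beta,\infty}$ and every $k\ge1$,*

$$
R_1(w)=\frac{1+e^{\beta/2}}2,\qquad ke^{-\beta}\le R_k(w)\le\begin{cases}1+R_1(w),&k\le e^\beta,\\ 1+ke^{-\beta},&k\ge e^\beta.\end{cases}
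$$

*With $\beta=\frac23\log(2K)$, this gives $R_{\le K}(w)\le(K/4)^{1/3}+\frac32$.*

*(b) For $w=w_{\beta,N}$ with $N\ge3$,*

$$
R_k(w)\le2+\frac k\Lambda+\frac12\sqrt{1+\frac\Lambda k}.
$$

*If $N>(2K)^{2/3}+2$, the $\beta$ with $\Lambda=(2K)^{2/3}$ gives $R_{\le K}(w)\le(K/4)^{1/3}+3$.*

The match extends along the trade-off curve. For $0<\beta\le\log K$, any rule whose pass@1 guarantee is at least as good as that of $w_{\beta,\infty}$ has $R_K\ge K/(e^\beta+e^{\beta/2})$. The risk-sensitive objective itself has $R_K\le1+K/e^\beta$. As a numerical example, for $K=1024$ no fixed rule has ratio below $6.3$. The choice $\beta\approx5.08$ has ratio below $7.9$, and the mean reward has ratio $1024$.

**What a dense signal must provide.** For continuous $w$ with $w(0)=1$, the proof of Theorem 2 gives

$$
\frac1{R_1(w)}-p\ \le\ w(p)\ \le\ \frac{R_K(w)}{Kp}\qquad(0<p<1).
$$

The weight must pass between a line and a hyperbola. The two touch when $4R_1^2R_K=K$, which is the source of the cube root. The risk-sensitive weight has a hyperbolic tail and fits through the gap. The pass@n weight $(1-p)^{n-1}$ decays exponentially and needs a much wider one (Appendix B).

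**Difficulty-dependent $\beta$.** Letting $\beta$ be a fixed function of the prompt's accuracy, or of the number of successes in its group, produces another fixed rule (see Appendix C.1). It can therefore improve on the worst-case ratio in Theorem 3(a) by at most $3/2$.

## 6 When a Dynamic Risk Level Is Better

### 6.1 The Limits of Tuning and Annealing

Theorem 2 chooses the instance after the rule, whereas in practice $\beta$ is tuned on the instance. The next result allows such tuning. An *$m$-level mixture* is a nonzero nonnegative combination of $m$ weights $w_{\beta_i,N_i}$, with $\beta_i\ge0$ and $3\le N_i\le\infty$.

**Theorem 4.** *For all $m,K\ge1$ there is one instance with $2m+1$ strategies on which every equilibrium of every $m$-level mixture satisfies*

$$
\Gamma_{\le K}(\pi)\ge\frac{K^{1/(3m)}}{80m}.
$$

*On this instance the uniform policy has $\Gamma_{\le K}\le2m+1$.*

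For $m=1$, a policy with ratio at most $3$ exists, yet every value of $\beta$ loses $\Omega(K^{1/3})$. By Section 3, the same loss applies to the limit of any convergent run of (3) with $\sum_t\eta_t=\infty$ in which $\beta_t$ tends to a finite value. This includes decaying $\beta$ and switching to the mean reward.

### 6.2 Guarantees for Balanced RS-GRPO

For given levels and shares, define

$$
\Psi(\gamma,s)=1+\gamma(1+s)+\sqrt{\gamma(1+1/s)},\qquad U=\max_{k\le K}\ \min_j\ \Psi\Big(\frac1{\alpha_j},\frac k{\Lambda_j}\Big).
$$

**Theorem 5.** *On every instance:*

*(a) Balanced RS-GRPO has an equilibrium, and every equilibrium satisfies $\Gamma_{\le K}\le U$.*

*(b) Let $\varepsilon\in(0,1]$. Run (3) with $w_t=W_{\pi_t}$ and with $\eta_t$ equal to $\varepsilon$ divided by the largest score. If $T\ge1$ and*

$$
T\ge\frac{3(1+\max_j\Lambda_j)}{\varepsilon^2}\log\frac1{\min_a\pi_0(a)},
$$

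*then the $\eta_t$-weighted average $\bar\pi$ of $\pi_0,\dots,\pi_{T-1}$ satisfies $\Gamma_{\le K}(\bar\pi)\le(1+2\varepsilon)U$.*

A sharply peaked initial policy thus enters the iteration count only through a logarithm. Geometrically spaced effective budgets make $U$ optimal.

**Theorem 6.** *Use equal shares $\alpha_j=1/m$.*

*(a) If $N>K+2$, then for every $m$ there are $m$ levels with $U\le5mK^{1/(3m)}$.*

*(b) If $K\to\infty$ and $N>K\log\log K+2$, there are levels with $U\le(1+o(1))\log K/\log\log K$.*

*(c) As $K\to\infty$, there are instances on which every policy has $\Gamma_{\le K}\ge(1-o(1))\log K/\log\log K$.*

*The levels in (a) and (b) do not depend on the instance.*

Part (a) matches Theorem 4 for each fixed $m$. Two alternating levels already reduce $K^{1/3}$ to $K^{1/6}$. Parts (b) and (c) show that no objective or algorithm has an asymptotically better guarantee than a dynamic $\beta$.

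### 6.3 Group Size and Continuous Rewards

**Corollary 7.** *Let $K\ge16$ and $4\le N<\infty$. With groups of size $N$, the best worst-case ratio at equilibrium is*

$$
\Theta\Big(\frac KN+K^{1/3}\Big)\ \text{for constant }\beta,\qquad \Theta\Big(\frac KN+\frac{\log K}{\log\log K}\Big)\ \text{for policy-dependent mixtures of levels}.
$$

*The implied constants are absolute, and Balanced RS-GRPO attains the second rate.*

A dynamic $\beta$ therefore improves the order of the guarantee exactly when $N/K^{2/3}\to\infty$.

**Remark 8.** For rewards in $[0,1]$, a fixed $\beta$ gives no comparable guarantee. Multiplying binary rewards by $\delta$ turns $\beta$ into $\delta\beta$, so Theorem 3(a) with $\delta\to0$ shows that the worst-case ratio of $\mathcal J_{\rm RS}$ is at least $K$. Thresholding repairs this. On each prompt,

$$
\mathbb E\big[\max_{i\le k}r_i\big]=\int_0^1g_k\big(\Pr(r>t)\big)\,dt.
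$$

Draw one uniform $t\in[0,1]$ per group and train on $\mathbf 1\{r>t\}$. This is a binary instance with prompts $(x,t)$ and the same values $V_k$, so all our upper bounds apply.

## 7 Conclusion

Exponential utility is minimax optimal, up to an additive constant, among all fixed ways of weighting prompts for the pass@k curve. Its cube-root loss survives tuning, annealing and difficulty-dependent choices of $\beta$. With large enough groups, alternating among self-normalized risk levels reduces the loss to the asymptotically smallest value that any method can guarantee. Whether this gain appears in language model training remains to be tested (see Appendix A).

## A Limitations

The results are theoretical, and we report no experiments.

- The ratios are multiplicative and worst-case, and the hard instances have small pass rates. The separation in Section 6 is asymptotic. Our constants do not establish it at $K=1024$.
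- The policy class is closed under mixing. For a neural policy, the bounds of Theorems 3 and 5(a) hold against each competitor for which (2) holds. A vanishing parameter gradient does not imply (2).
- We analyze expected updates, including the effect of finite groups. Theorem 5(b) uses natural gradients and exact values of $H_j$. Sampling noise, clipping and KL penalties are not analyzed.
- Theorems 2 and 4 and Corollary 7 concern equilibria. They do not exclude gains from early stopping or from mixing checkpoints. Theorem 6(c) covers those methods too.

## B Details About Other Weighting Rules

**Proposition 9.**

*(a) The mean-reward rule $w=1$ has $R_k(w)=k$.*

*(b) For every $n\ge1$, the pass@n rule $w(p)=(1-p)^{n-1}$ has $R_{\le K}(w)\ge\sqrt{K/(e(1+\log K))}$.*

*(c) If $w(p)\to\infty$ as $p\to0$, then $R_1(w)=\infty$. This covers the infinite-group weights $1/p$ of MaxRL and $1/\sqrt{p(1-p)}$ of standard-deviation-normalized GRPO, however they are defined at the endpoints.*

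*Proof.* We use (6) and (8) from Appendix C.2.

(a) An equilibrium $\pi$ maximizes $V_1$, so $V_k(\sigma)\le kV_1(\sigma)\le kV_1(\pi)\le kV_k(\pi)$. The lower bound is (8) with $t\to1$.

(b) Part (a) covers $n=1$. For $n\ge2$, use the two bounds in (8) with $t=(\log n)/n$ and $t=1/n$ respectively. They give

$$
R_1\ge\frac n{1+\log n},\qquad R_K\ge\frac K{en}.
$$

If $n\le K$, multiply these. If $n>K$, then $R_1\ge K/(1+\log K)\ge1$, which already implies the claim.

(c) Letting $s\to0$ in (6) gives $R_1\ge1/t$ for every $t\in(0,1)$. ∎

## C Missing Proofs

In the constructions, prompt masses are left unnormalized. Rescaling them changes neither ratios nor equilibria.

### C.1 Proof of Lemma 1

For binary rewards, $\mathcal J_{\rm RS}=\mathbb E[\beta^{-1}\log(1+\lambda p_\pi)]$. This gives the case $N=\infty$.

Let $N<\infty$ and $0<p<1$, and let $C\sim{\rm Bin}(N,p)$ count the successes in the group. The advantages of the successes sum to $\frac{\lambda C(N-C)}{\beta(N+\lambda C)}$, and those of the failures sum to its negative. Conditional on the rewards, $\nabla\log\pi(y_i|x)$ has mean $\nabla p/p$ for a success and $-\nabla p/(1-p)$ for a failure. The expected update is therefore

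$$
\frac{\nabla p}{Np(1-p)}\,\mathbb E_C\Big[\frac{\lambda C(N-C)}{\beta(N+\lambda C)}\Big]=\frac{\lambda(N-1)}\beta\,\mathbb E_Z\Big[\frac1{N+\lambda+\lambda Z}\Big]\nabla p.
$$

Here we used $\mathbb E_C[C(N-C)f(C)]=N(N-1)p(1-p)\,\mathbb E_Z[f(Z+1)]$. The right side is the stated formula. The left side remains valid when $\beta$ depends on $C$, so that variant is also a fixed rule.

The weight is a polynomial, and it is nonincreasing because $Z$ is stochastically increasing in $p$. Jensen's inequality gives the lower bound in (4), and clearly $w_{\beta,N}\le1$. Since $\kappa\le1$,

$$
w_{\beta,N}(p)\le\frac1\kappa\,\mathbb E_Z\frac1{1+Z}=\frac{1-(1-p)^{N-1}}{\kappa(N-1)p}\le\frac1{\Lambda p}.\qquad∎
$$

### C.2 Proof of Theorem 2

**Lemma 10.** *Let $u,v\in(0,1)$ and $z\in(v,1]$. If $w(v)=0$, then $R_1(w)\ge1/v$. If $w(u)>0$, then*

$$
R_k(w)\ge\frac{g_k(z)}{g_k(v)+\mu\,g_k(u)},\qquad\text{where }\ \mu=\frac{(z-v)\,w(v)}{u\,w(u)}.
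$$

*Proof.* For the first claim, take one prompt and two strategies with accuracies $v$ and $1$. The first strategy is an equilibrium.

For the second, take two prompts with masses $\mu$ and $1$, and two strategies with accuracy vectors $(u,v)$ and $(0,z)$. The first strategy is an equilibrium, because $-\mu u\,w(u)+(z-v)w(v)=0$. Compare its pass@k with that of the second. ∎

The tie in the second construction is inessential. Increasing $\mu$ slightly makes the inequality strict, and for nonincreasing $w$ the bad equilibrium is then the only one.

We record three consequences, for $s,t\in(0,1)$. Taking $k=1$ and $(u,v,z)=(s,t,1)$ gives

$$
\frac1{R_1(w)}\le t+(1-t)\frac{w(t)}{w(s)}\qquad\text{whenever }w(s)>0.\tag{6}
$$

Next suppose that $w(t)>0$ and that $w(s)\le M\,t\,w(t)$ for some $M>0$ and all small $s>0$. Taking $(u,v)=(t,s)$ gives $R_k\ge g_k(z)/(g_k(s)+Mz)$. Let $s\to0$ and then $z\to0$ to obtain

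$$
R_k(w)\ge k/M.\tag{7}
$$

In particular, if $w$ is continuous at $0$ and $w(0)=1$, then

$$
R_1(w)\ge\frac1{t+(1-t)w(t)},\qquad R_k(w)\ge k\,t\,w(t).\tag{8}
$$

Now let $w$ be arbitrary. We may assume $R_1=R_1(w)<\infty$. Put $t=1/(2R_1)\le1/2$. By the first claim of Lemma 10, $w>0$ on $(0,t]$. For $s\in(0,t)$, (6) reads $2t\le t+(1-t)w(t)/w(s)$. Hence

$$
\frac{w(s)}{t\,w(t)}\le\frac{1-t}{t^2}=2R_1(2R_1-1).
$$

Applying (7) with $k=K$ proves the first assertion. It implies $4R_{\le K}^3\ge K$. ∎

### C.3 Proof of Theorem 3

**Lemma 11.** *Suppose $w(p)\ge1/(1+\Lambda p)$ on $[0,1]$. Let $S>0$ and $\nu=1+\Lambda/(4Sk)$. If $Sk\ge\Lambda$, the choice $\nu=1$ is also allowed. Then for all $p,q\in[0,1]$,*

$$
g_k(q)\le(1+S)\,g_k(p)+\nu k\,w(p)\,(q-p)_+.\tag{9}
$$

*If also $kp\,w(p)\le B\,g_k(p)$ on $[0,1]$ and $S\ge\nu B$, then $R_k(w)\le1+S$.*

*Proof.* Put $y=Skp$ and $\xi=\Lambda/(Sk)$. Then

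$$
(1-Skp)(1+\Lambda p)=1-y+\xi y(1-y).
$$

For $y\ge0$ this is at most $1+\xi/4$, and it is at most $1$ if $\xi\le1$. So it is at most $\nu$, and dividing by $1+\Lambda p$ gives

$$
1\le Skp+\nu\,w(p).
$$

Inequality (9) is trivial for $q\le p$. For $q>p$, let $d=g_k(q)-g_k(p)$. Then $0\le d\le1-g_k(p)$ and $d\le k(q-p)$. Multiplying the last display by $d$ and using (1),

$$
d\le Skp\,(1-g_k(p))+\nu k\,w(p)(q-p)\le S\,g_k(p)+\nu k\,w(p)(q-p).
$$

This proves (9).

Under the additional hypotheses, $q\le p$ implies $\nu k\,w(p)(p-q)\le\nu B\,g_k(p)\le S\,g_k(p)$. Thus (9) holds with $q-p$ in place of $(q-p)_+$. Set $p=p_\pi$ for an equilibrium $\pi$ and $q=p_\sigma$, take expectations, and use (2). ∎

**Part (a).** Let $b=e^{\beta/2}$, so that $\lambda=b^2-1$. Direct expansion gives

$$
\frac{1+b}2(1+\lambda p^2)-(1+\lambda p)=\frac{b-1}2\big(1-(1+b)p\big)^2\ge0.
$$

Therefore, for $p,q\in[0,1]$,

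$$
p+w(p)(q-p)=\frac{q+\lambda p^2}{1+\lambda p}\ge q\,\frac{1+\lambda p^2}{1+\lambda p}\ge\frac{2q}{1+b}.
$$

Taking expectations and using (2) gives $R_1\le(1+b)/2$. The first bound in (8), at $t=1/(1+b)$, gives equality. The second, with $t\to1$, gives $R_k\ge ke^{-\beta}$.

By (1),

$$
kp\,w(p)\le\frac{1+(k-1)p}{1+\lambda p}\,g_k(p)\le B\,g_k(p),\qquad B=\max\{1,ke^{-\beta}\}.
$$

If $k\ge e^\beta$, apply Lemma 11 with $S=B$ and $\nu=1$, which is allowed because $Sk\ge k\ge\lambda$. If $k\le e^\beta$, then $B=1$ and we take $S=(1+b)/2$. Since $S(S-1)=\lambda/4$, we have $\nu=1+\lambda/(4Sk)\le S$, and the lemma applies again.

Finally, put $\rho=(K/4)^{1/3}$. If $e^\beta=(2K)^{2/3}=4\rho^2$, then $R_1=\rho+\frac12$ and $Ke^{-\beta}=\rho$. Hence $R_{\le K}\le\rho+\frac32$.

**Part (b).** By (1) and (4),

$$
kp\,w(p)\le(1+kp)\,w(p)\,g_k(p)\le(1+k/\Lambda)\,g_k(p).\tag{10}
$$

Take $B=1+k/\Lambda$, $S=B+\frac12\sqrt{1+\Lambda/k}$ and $\nu=1+\Lambda/(4Sk)$. Then $\nu B=B+(1+\Lambda/k)/(4S)\le S$, and Lemma 11 gives the bound on $R_k$.

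That bound is convex in $k$, so its maximum over $[1,K]$ is at an endpoint. For $\Lambda=4\rho^2$, the two endpoint values are at most

$$
2+\rho+\frac1{8\rho}+\frac1{4\rho^2}\qquad\text{and}\qquad2+\rho+\frac12\sqrt{1+\frac1\rho}.
$$

Both are below $\rho+3$, since $\rho\ge4^{-1/3}$. ∎

### C.4 Proof of Theorem 4

Call an instance *diagonal* if each prompt has its own strategy, which solves it with a specified probability and solves no other prompt. We give a prompt and its strategy the same name.

Let $b=\max\{2,\lfloor K^{1/(3m)}\rfloor\}$ and take the following diagonal instance.

| Prompt | Range | Mass | Success probability |
|---|---|---|---|
| target $e_j$ | $0\le j\le m$ | $b^{2j}$ | $b^{-3j}$ |
| decoy $d_j$ | $0\le j<m$ | $5m\,b^{2j+1}$ | $y_j=b^{-3j-2}$ |

The uniform policy has accuracy at least $p_\sigma/(2m+1)$ on every prompt, for every $\sigma$. Since $g_k$ is increasing and concave with $g_k(0)=0$, its ratio is at most $2m+1$. If $K^{1/(3m)}<2$, the claimed lower bound is below $1$ and is trivial. We may therefore assume $b^{3m}\le K$.

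Let $\pi$ be an equilibrium of $w=\sum_{i=1}^m\zeta_iw_{\beta_i,N_i}$, and let $v>0$ be its maximal score. Put $u_i(p)=\zeta_i/(1+\Lambda_ip)$. By (4),

$$
\sum_iu_i\le w\le2\sum_iu_i.
$$

**Step 1: some target has $\pi(e_j)<1/b$.** Suppose not. Then the accuracy $x_j=\pi(e_j)b^{-3j}$ on $e_j$ is at least $b^{-3j-1}$. Every target is in the support and has score $v$, so

$$
w(x_j)=v\,b^j\qquad(0\le j\le m).
$$

Each decoy has score at most $v$, and the accuracy on $d_j$ is at most $y_j$. Since $w$ is nonincreasing,

$$
w(y_j)\le\frac{v\,b^{j+1}}{5m}\qquad(0\le j<m).\tag{11}
$$

For each of the $m+1$ targets, some level $i$ has $u_i(x_j)\ge vb^j/(2m)$. There are only $m$ levels, so one level $i$ does this for two indices $j<j'$. From $y_j\le x_j/b$ we get

$$
1+\Lambda_iy_j\le(1+\Lambda_ix_{j'})+\frac{1+\Lambda_ix_j}b.
$$

Dividing by $\zeta_i>0$,

$$
\frac1{u_i(y_j)}\le\frac1{u_i(x_{j'})}+\frac1{b\,u_i(x_j)}\le\frac{4m}{v\,b^{j+1}}.
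$$

Since $w\ge u_i$, this contradicts (11).

**Step 2: that target's budget is badly served.** Fix $j$ with $\pi(e_j)<1/b$, and let $k=b^{3j}\le K$. Strategy $e_j$ alone has $V_k\ge(1-1/e)b^{2j}$. For $\pi$, use $g_k\le1$ on prompts of index below $j$, and $g_k(p)\le kp$ on the others:

$$
V_k(\pi)\le\sum_{i<j}\big(b^{2i}+5m\,b^{2i+1}\big)+b^{2j-1}+k\sum_{i>j}b^{-i}+5mk\sum_{i\ge j}b^{-i-1}.
$$

Summing the geometric series with $b\ge2$ gives $V_k(\pi)\le(4+20m)b^{2j-1}\le24m\,b^{2j-1}$. Hence $\Gamma_k(\pi)\ge b/(40m)\ge K^{1/(3m)}/(80m)$. ∎

### C.5 Proof of Theorem 5

Let $G_\pi(\sigma)=\mathbb E[W_\pi(p_\pi)p_\sigma]$. It is positive and linear in $\sigma$, and (5) gives $G_\pi(\pi)=1$. We first show that, for all policies $\pi,\sigma$ and all $j,k$,

$$
\frac{V_k(\sigma)}{V_k(\pi)}\le\Psi\Big(\frac{G_\pi(\sigma)}{\alpha_j},\frac k{\Lambda_j}\Big).\tag{12}
$$

Write $\gamma=G_\pi(\sigma)/\alpha_j$ and $s=k/\Lambda_j$. All terms of (5) are nonnegative, so $\mathbb E[w_j(p_\pi)p_\sigma]\le\gamma H_j(\pi)$. By (10), $kH_j(\pi)\le(1+s)V_k(\pi)$. Apply (9) to $w_j$, bound $(q-p)_+$ by $q$, and take expectations:

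$$
\frac{V_k(\sigma)}{V_k(\pi)}\le1+S+\Big(1+\frac1{4Ss}\Big)(1+s)\gamma.
$$

The choice $S=\frac12\sqrt{\gamma(1+1/s)}$ gives (12).

**Part (a).** Each $H_j$ is continuous and positive on the simplex, so the score vector $G_\pi=(G_\pi(a))_a$ is continuous in $\pi$. By Brouwer's theorem, some $\pi$ equals the Euclidean projection of $\pi+G_\pi$ onto the simplex. The optimality condition for that projection is (2) with $w=W_\pi$. At any equilibrium $G_\pi(\sigma)\le1$ for all $\sigma$, and (12) gives $\Gamma_{\le K}\le U$.

**Part (b).** Write $G_t=G_{\pi_t}$, $\tau=\sum_{t<T}\eta_t$, $h=\log(1/\min_a\pi_0(a))$ and $\bar\Lambda=\max_j\Lambda_j$.

We have $0\le\eta_tG_t(a)\le\varepsilon$, and $e^z\le1+(1+\varepsilon)z$ on $[0,\varepsilon]$. Since $G_t(\pi_t)=1$, the normalizer in (3) is at most $1+(1+\varepsilon)\eta_t\le e^{(1+\varepsilon)\eta_t}$. Telescoping $\log\pi_t(a)$ and using $\pi_T(a)\le1$ gives

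$$
\sum_{t<T}\eta_tG_t(a)\le(1+\varepsilon)\tau+h\qquad\text{for every }a.\tag{13}
$$

Next we bound $\tau$ from below. Let $a^\circ$ maximize $\mathbb E[P_a]$. Each $w_j$ takes values in $[1/(1+\bar\Lambda),1]$, so $\max_aG_t(a)\le(1+\bar\Lambda)G_t(a^\circ)$. Multiply by $\eta_t$, sum, and use (13):

$$
\varepsilon T\le(1+\bar\Lambda)\big((1+\varepsilon)\tau+h\big).
$$

If $h>\varepsilon\tau$, the right side is less than $3(1+\bar\Lambda)h/\varepsilon$, contradicting the choice of $T$. So $h\le\varepsilon\tau$. By (13) and linearity, $\sum_t(\eta_t/\tau)G_t(\sigma)\le1+2\varepsilon$ for every $\sigma$.

Let $\sigma$ maximize $V_k$. Since $V_k$ is positive and concave, $\Gamma_k$ is convex. Also $\Psi$ is increasing and concave in its first argument. By (12), for every $j$,

$$
\Gamma_k(\bar\pi)\le\sum_{t<T}\frac{\eta_t}\tau\,\Gamma_k(\pi_t)\le\Psi\Big(\frac{1+2\varepsilon}{\alpha_j},\frac k{\Lambda_j}\Big)\le(1+2\varepsilon)\,\Psi\Big(\frac1{\alpha_j},\frac k{\Lambda_j}\Big).\qquad∎
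$$

### C.6 Proof of Theorem 6

In (a) and (b), every effective budget chosen below is less than $N-2$, so some $\beta_j$ realizes it.

**Part (a).** Let $b=K^{1/(3m)}$ and $\Lambda_j=b^{3j-1}$ for $1\le j\le m$. Each $k\le K$ lies in some interval $[b^{3j-3},b^{3j}]$, and then $k/\Lambda_j\in[b^{-2},b]$. Thus

$$
U\le1+m(1+b)+\sqrt{m(1+b^2)}\le5mb.
$$

**Part (b).** For large $K$, put

$$
\ell=\log K,\quad D=\log\ell,\quad L=\ell/D^3,\quad m=\lceil\ell/\log L\rceil,\quad\Lambda_j=DK/L^{j-1}.
$$

Since $L^m\ge K$, each $k\le K$ lies in $[K/L^j,K/L^{j-1}]$ for some $j\le m$. Then $k/\Lambda_j\in[1/(DL),1/D]$, so

$$
U\le1+m(1+1/D)+\sqrt{m(1+DL)}.
$$

Here $m=(1+o(1))\ell/D$ and $DL=\ell/D^2=o(m)$. Hence $U\le(1+o(1))\ell/\log\ell$.

**Part (c).** Keep $\ell=\log K$, and now take the integers

$$
D=\lceil\log\ell\rceil,\qquad L=D^2\lceil\ell\rceil,\qquad n=\lfloor\ell/\log L\rfloor.
$$

Use the diagonal instance whose prompt $j\in\{1,\dots,n\}$ has mass $\mu_j=(L/D)^j$ and success probability $L^{-j}$. Let $k_j=L^j/D$, which is an integer in $[1,K]$. By (1), strategy $j$ alone has $V_{k_j}\ge\mu_j/(D+1)$. For any policy $\pi$, (1) also gives

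$$
V_{k_j}(\pi)\le\sum_{i<j}\mu_i+k_j\sum_{i\ge j}\pi(i)D^{-i}\le\mu_j\Big(\frac D{L-D}+\frac1D\sum_{i\ge j}\pi(i)D^{j-i}\Big).
$$

Divide by $\mu_j/(D+1)$ and sum over $j$. Since $\sum_{j\le i}D^{j-i}\le D/(D-1)$,

$$
\sum_{j=1}^n\frac1{\Gamma_{k_j}(\pi)}\le\frac{nD(D+1)}{L-D}+\frac{D+1}{D-1}=1+o(1),
$$

uniformly in $\pi$. Some $j$ therefore has $\Gamma_{k_j}(\pi)\ge(1-o(1))n=(1-o(1))\ell/\log\ell$. ∎

### C.7 Proof of Corollary 7

**Upper bounds.** For constant $\beta$, use Theorem 3(b) with $\Lambda=\min\{(2K)^{2/3},N-3\}$, and note that $N-3\ge N/4$.

For Balanced RS-GRPO, let $m\ge2$ be the least integer with $m^m\ge K$, so $m=O(\log K/\log\log K)$. Put $n=\min\{K,N-3\}$ and $\Lambda_j=n/m^{j-1}$ for $1\le j\le m$. Take $\alpha_1=\frac12$ and $\alpha_j=\frac1{2(m-1)}$ for $j\ge2$. We bound $U$ and apply Theorem 5(a).

- If $k\le n$, some $j$ has $k/\Lambda_j\in[1/m,1]$. For that $j$, $\Psi\le1+4m+\sqrt{2m(1+m)}=O(m)$.
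- If $n<k\le K$, then $n=N-3$, and $j=1$ gives $\Psi\le5+2K/n\le5+8K/N$.

**Lower bounds.** Theorems 2 and 6(c) give the terms that do not involve $N$. For the term $K/N$, take the diagonal instance with masses $1$ and $K/(3N)$, and success probabilities $1/N$ and $1/K$. For every $\beta\ge0$ and $p\le1/N$, Lemma 1 gives $w_{\beta,N}(p)\ge(1-p)^{N-2}\ge1/e$.

At every policy and every risk level, the first strategy therefore scores at least $1/(eN)$, and the second scores at most $1/(3N)$. So the first strategy is the only equilibrium, however the levels are mixed. Its value $V_K$ is at most $1$, while that of the second strategy is at least $(1-1/e)K/(3N)$. Hence $\Gamma_K\ge K/(5N)$. ∎
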